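# Finding a type logic for every effective super-AFL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A type logic determines a class of string languages, namely those generated when the logic is fixed and the lexicon varies freely. We ask which classes arise from multimodal Lambek calculi with finitely many linear structural rules. We answer this for the *super-AFLs*, here meaning the classes of ε-free languages that contain the ε-free regular languages and are closed under the trio operations and nested iterated substitution. A super-AFL is exactly the class generated by some logic if and only if it has a computable list of grammars. It is the class generated by a logic with non-expanding rules if and only if those grammars can be taken context-sensitive. The logics need only modally licensed rules that never reorder or regroup words. In particular, the ε-free tree-adjoining, multiple context-free and indexed languages are each generated exactly by one decidable logic. We also show that it is $\Pi^0_3$-complete whether a non-expanding logic generates only context-free languages.

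## 1.1 Introduction

This paper asks which theories of the possible human languages can be expressed by a type logic. Fulop (2003) objects that the Chomsky hierarchy offers only upper bounds, where linguistics needs a class that fits. He works with a family of *permitted* multimodal logics, and supposes that one of them is a Universal Type Logic, from which every human language is obtained by a choice of lexicon. He also observes that the generating capacity of these logics is poorly understood. Suppose, then, that a linguist proposes a class of languages. Is there a logic whose lexicons generate all of its members and nothing else?

Exact answers have been known mainly at the extremes. The nonassociative Lambek calculus generates the ε-free context-free languages (Buszkowski, 1986; Kandulski, 1988). So do the associative calculus (Pentus, 1993) and several modal extensions (Jäger, 2002; Kanazawa, 2018). If the structural rules may vary with the language, one obtains the recursively enumerable languages (Carpenter, 1999), or the context-sensitive ones when the rules are non-expanding (Moot, 2002).

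Between the extremes, Moot (2008) relates restricted fragments to tree-adjoining grammars. Komatsu (2021) characterizes the tree-adjoining languages by a display calculus in which some structural connectives have no counterpart in formulae. Several calculi used in linguistic practice turn out to generate NP-complete languages (Pshenitsyn, 2025; Moot, 2026). Fixing the rules can also lose languages, as it does in combinatory categorial grammar (Kuhlmann et al., 2015).

We answer the question for every class with the closure properties of a super-AFL, in an ε-free version of the notion of Greibach (1970). Such a class is generated exactly by a logic with finitely many linear structural rules just when its grammars can be listed by a program. The rules can be made non-expanding just when the listed grammars can be made context-sensitive. In that case the logic is decidable and can be chosen among Fulop's permitted logics. This is Theorem 10. Like the embedding theorem of Higman (1961) for groups, it says that enumerability is the only obstacle to a finite presentation.

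Simulating a machine by structural rules is the idea of Carpenter and Moot. The difficulty here is to generate *nothing else*. Every symbol of the machine is a modality available to the lexicon. A lexicon can therefore start the machine in a false configuration, interrupt it, read its state and alter it. Our machine protects itself by adding a *wall* symbol whenever it loads a letter. At any one place in a sentence tree, a fixed lexicon can remove only boundedly many walls. We prove that all its interference then amounts to bounded editing combined with correct membership tests, and the closure properties absorb both.

The result concerns string languages. It does not classify the capacities that fail to be super-AFLs, and it does not determine the capacity of the rule packages already in linguistic use.

## 1.2 Type logics and classes of languages

We use the sequent calculus of Moortgat (1996, 1997). Fix a finite set $M$ of unary modes. Formulae are built from atoms by $/,\backslash,\bullet$ and by $\Diamond_m,\Box_m$ for $m\in M$. Structures are built from formulae by a binary operation $\Gamma\circ\Delta$ and by *brackets* $m(\Gamma)$. The axioms are $A\Rightarrow A$ for atomic $A$, and the logical rules are these:

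$$
\frac{\Delta\Rightarrow B\quad\Gamma[A]\Rightarrow C}{\Gamma[A/B\circ\Delta]\Rightarrow C}\,/L\qquad
\frac{\Delta\Rightarrow B\quad\Gamma[A]\Rightarrow C}{\Gamma[\Delta\circ B\backslash A]\Rightarrow C}\,\backslash L\qquad
\frac{\Gamma[A\circ B]\Rightarrow C}{\Gamma[A\bullet B]\Rightarrow C}\,\bullet L
$$

$$
\frac{\Gamma\circ B\Rightarrow A}{\Gamma\Rightarrow A/B}\,/R\qquad
\frac{B\circ\Gamma\Rightarrow A}{\Gamma\Rightarrow B\backslash A}\,\backslash R\qquad
\frac{\Gamma\Rightarrow A\quad\Delta\Rightarrow B}{\Gamma\circ\Delta\Rightarrow A\bullet B}\,\bullet R
$$

$$
\frac{\Gamma[m(A)]\Rightarrow C}{\Gamma[\Diamond_mA]\Rightarrow C}\,\Diamond L\qquad
\frac{\Gamma\Rightarrow A}{m(\Gamma)\Rightarrow\Diamond_mA}\,\Diamond R\qquad
\frac{\Gamma[A]\Rightarrow C}{\Gamma[m(\Box_mA)]\Rightarrow C}\,\Box L\qquad
\frac{m(\Gamma)\Rightarrow A}{\Gamma\Rightarrow\Box_mA}\,\Box R
$$

A *type logic* may have finitely many copies of the binary connectives, and it has finitely many structural rules $\Xi\to\Xi'$. Such a rule infers $\Gamma[\Xi']\Rightarrow C$ from $\Gamma[\Xi]\Rightarrow C$. Rules are always *linear*: the two sides are built from the same structure variables, each occurring once on each side. The logic is *non-expanding* if no rule has more brackets in $\Xi'$ than in $\Xi$.

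Cut is admissible in these logics (Moortgat, 1996, 1997), and the proofs we analyze are Cut-free. The logical inferences of such a proof correspond one-to-one to the connective occurrences of its end-sequent.

Fulop's permitted logics satisfy two further conditions. Every structural rule must be licensed by a unary modality, and there must be a bound $k$ on the number of modal operators at the left edge of a subformula. Formulae obeying this bound with $k=1$ will be called *shallow*.

For $u=m_1\cdots m_n\in M^*$ we write
$$u(\Gamma)=m_1(\cdots m_n(\Gamma)\cdots),\qquad \Diamond_uA=\Diamond_{m_1}\cdots\Diamond_{m_n}A,\qquad \Box_uA=\Box_{m_n}\cdots\Box_{m_1}A.$$
Thus $u(\Gamma)\Rightarrow A$ is provable just when $\Gamma\Rightarrow\Box_uA$ is.

A grammar $G=\langle V,I,R\rangle$ has a finite vocabulary $V$, a lexicon $I$ giving each word finitely many formulae, and a logic $R$. It generates $b_1\cdots b_n$ if $\Gamma\Rightarrow s$ is provable for some $\Gamma$ whose leaves are, in order, members of $I(b_1),\dots,I(b_n)$. Under the *bare* convention $\Gamma$ must be free of brackets, and under the *bracketed* convention it is arbitrary. Everything below holds under either convention. The *capacity* $\mathrm{Cap}(R)$ is the class of languages generated by grammars over $R$.

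We call a class $\mathcal F$ of ε-free languages a *super-AFL* when it meets three conditions:

1. It contains the ε-free regular languages.
2. It is closed under the *trio operations*: non-erasing homomorphism, inverse homomorphism, and intersection with regular languages.
3. It is closed under *nesting*. That is, if a context-free grammar has finitely many nonterminals $X$, each with a possibly infinite set $P_X\in\mathcal F$ of right-hand sides, then its language is in $\mathcal F$.

Nesting gives closure under union, concatenation and substitution. A super-AFL is also closed under *limited erasing*, that is, under a homomorphism which erases no whole string of the language and at most $k$ consecutive letters of any string. To see this, take as new letters the blocks of length at most $2k+1$ containing exactly one unerased letter. Then apply an inverse homomorphism followed by a non-erasing one.

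A class is *effective* if its members are exactly the languages of a computable list $G_0,G_1,\dots$ of type-0 grammars. It is *effectively context-sensitive* if these grammars can be taken noncontracting. We freely use the effective translations between grammars and machines (Hopcroft and Ullman, 1979). The following observation is essentially that of Moot (2002).

**1 PROPOSITION** *For every type logic $R$, the class $\mathrm{Cap}(R)$ is effective. If $R$ is non-expanding, then $R$ is decidable and $\mathrm{Cap}(R)$ is effectively context-sensitive.*

*Proof.* Lexicons and proofs can be enumerated, which gives the first claim. In a non-expanding logic, the size of a sequent in a proof is at most proportional to the number of axioms and logical inferences above it. Proof search is therefore confined to a finite set of sequents.

For a fixed lexicon, a proof for a string of $n$ words has $O(n)$ axioms and logical inferences. A linear bounded automaton can guess the proof forwards, storing the sequents proved but not yet used. These have disjoint subproofs, so their total size is $O(n)$. The automaton is computable from the lexicon. □

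## 1.3 A logic that builds walls

Throughout Sections 1.3–1.5, $\mathcal F$ is a super-AFL with a computable list of grammars $G_0,G_1,\dots$. We construct a logic $R$ with one family of slashes.

1. *Code the list.* For $i\geq1$, let $j$ be the exponent of 2 in $i$. If the listing program prints $G_j$ within $i$ steps, then $G_j$ has at most $i$ symbols. Code its $r$-th symbol by $0^{r-1}10^{i-r}$, call this homomorphism $h_i$, and put $K_i=h_i(L(G_j))$. Otherwise put $K_i=\emptyset$. Every $K_i$ is in $\mathcal F$, and every member of $\mathcal F$ is coded by some $K_i$.

2. *Collect the codes.* Over the *tape letters* $T=\{a,\bar0,\bar1\}$, let
$$K=\{a^i\bar v: i\geq 1,\ v\in K_i\}.$$
This language is recursively enumerable. If the $G_j$ are noncontracting, it is context-sensitive. Indeed, an automaton can run the listing program for $i$ steps and then guess a derivation, whose coded sentential forms are no longer than $v$.

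3. *Choose a grammar $H$ for $K$*, with nonterminals $N$ and start symbol $\sigma$. Take it noncontracting if the $G_j$ are. Since $K$ is ε-free, we may assume that each production is $X\to\tau$ with $X\in N$ and $\tau\in T$, or has both sides in $N^+$.

4. *Choose the modes.* Let $D=\{0,1,\triangleleft\}$ be the *data letters*, and let $M$ be the disjoint union
$$M=D\cup T\cup N\cup\{\triangleright,q,p,p',\ell,\checkmark\}.$$
An occurrence of $\ell$ is a *wall*.

5. *Adopt the following rules*, where $u\to v$ abbreviates $u(\Gamma)\to v(\Gamma)$.

$$
\begin{array}{lll}
(\mathrm R1)& q\,d\,d\to\bar d\,p\,p' & d\in\{0,1\}\\
(\mathrm R2)& \tau\,p\,p'\to p\,p'\,\tau & \tau\in T\\
(\mathrm R3)& \triangleright\,p\,p'\to\ell\,\triangleright\,q\\
(\mathrm R4)& q\,\tau\to\tau\,q & \tau\in T\\
(\mathrm R5)& \beta\to\alpha & \text{for each production }\alpha\to\beta\text{ of }H\\
(\mathrm R6)& \triangleright\,\sigma\,q\,\triangleleft\to\checkmark\\
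(\mathrm R7)& \ell\,\checkmark\to\checkmark\\
(\mathrm R8)& \Gamma\circ d(\Delta)\to d(\Gamma\circ\Delta) & d\in D
\end{array}
$$

Rule (R8) is a modal distribution postulate of the kind introduced by Moortgat (1996). Every rule has brackets on both sides, and none alters the underlying binary tree. If $H$ is noncontracting then $R$ is non-expanding. The letters in (R1) are doubled in order to pay for the wall in (R3).

Consider a downward path in a structure that always passes to the right daughter. We read it as a word over $M\cup\{\sharp\}$, writing $\sharp$ for each binary node. On such words (R8) becomes $\sharp d\to d\sharp$, and we use (R1)–(R8) for this string rewriting system as well. No rule creates a data letter, and only (R1) and (R6) consume them.

Let $\delta$ be the homomorphism doubling each of $0,1$. For $w\in T^*$ put
$$Q_w=\{\delta(v)\triangleleft\;:\;v\in\{0,1\}^*,\ w\bar v\in K\}.\tag{1.1}$$
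Each $Q_w$ is in $\mathcal F$. It is empty unless $w=a^i\bar u$ with $i\geq1$. In that case it is obtained from $K_i\triangleleft$ by selecting the strings that begin with $u$, marking and erasing this prefix, and doubling the remaining bits.

**2 EXAMPLE** Suppose that $01\in K_2$. The machine loads two letters, builds two walls, and removes them after checking the tape:
$$
\triangleright q\,aa\,0011\triangleleft\;\to^*\;
\ell\triangleright q\,aa\bar0\,11\triangleleft\;\to^*\;
\ell\ell\triangleright aa\bar0\bar1\,q\triangleleft\;\to^*\;
\ell\ell\triangleright\sigma q\triangleleft\;\to\;
\ell\ell\checkmark\;\to^*\;\checkmark .
$$

**3 LEMMA** *Let $w\in T^*$.*

*(a) If $y\in Q_w$, then $\triangleright qwy\to^*\checkmark$.*

*(b) Let $\gamma\in(D\cup\{\sharp\})^*$, and suppose that $\triangleright qw\gamma$ rewrites to a word beginning with $\checkmark$. Then that word is $\checkmark\gamma'$ with $\gamma'\in(D\cup\{\sharp\})^*$. The data letters consumed form an initial segment of those of $\gamma$, and they spell a member of $Q_w$.*

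*Proof.* Rules (R4), (R1), (R2), (R3) give $\triangleright qw\,dd\to^*\ell\triangleright qw\bar d$. Repeating this and finishing as in the example proves (a).

For (b), we claim that until (R6) is used, every word reached has the form
$$\ell^k\triangleright\alpha\,\eta\,\beta\,\gamma',\qquad \eta\in\{q,pp'\},\quad\alpha\beta\in(T\cup N)^*,\quad\gamma'\in(D\cup\{\sharp\})^*.$$
Moreover, the letters consumed so far form an initial segment $\delta(v)$ of the data, and $\alpha\beta$ derives $w\bar v$ in $H$.

Rule (R1) needs $\beta$ empty, and it extends $\alpha$ and $v$ by corresponding letters. Rules (R2)–(R4) leave $\alpha\beta$ unchanged. Rule (R5) undoes a production inside $\alpha$ or $\beta$, and (R8) acts inside $\gamma'$. This proves the claim.

Rule (R6) needs $\alpha\beta=\sigma$, so that $w\bar v\in K$, and it consumes $\triangleleft$. Afterwards only (R7) and (R8) can apply. □

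**4 PROPOSITION** *Every $L\in\mathcal F$ is generated over $R$ by a lexicon of shallow, product-free formulae.*

*Proof.* Let $L\subseteq V^+$ be coded by $K_i$. Put $\kappa(w)=\delta(h_i(w))$ and $\mu=\triangleright qa^i$, so that $Q_{a^i}=\kappa(L)\triangleleft$. Take atoms $s$, $n$, and $n_b$ for $b\in V$. The *complements* of a word $b$ are the formulae
$$\Diamond_{\kappa(b)}\,n\qquad\text{and}\qquad\Diamond_{\kappa(bb')\triangleleft}\,n_{b'}\quad(b'\in V).$$
Assign to $b$ the type $n_b$, together with $n/C$ and $s/\Box_\checkmark\Diamond_\mu C$ for each complement $C$ of $b$. Assign $s$ as well if $b\in L$. We first show that this lexicon generates $L$, and then make it shallow.

Let $w=b_1\cdots b_k\in L$ with $k\geq2$. Put $C_j=\Diamond_{\kappa(b_j)}n$ for $j<k-1$, and $C_{k-1}=\Diamond_{\kappa(b_{k-1}b_k)\triangleleft}n_{b_k}$. Give $b_1$ the type $s/\Box_\checkmark\Diamond_\mu C_1$, give $b_k$ the type $n_{b_k}$, and give each other $b_j$ the type $n/C_j$. Let $\Theta_j$ be the bracket-free right-branching structure on the types of $b_j,\dots,b_k$. Downward induction on $j$, using $/L$, (R8) and $\Diamond R$, proves
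$$(\kappa(b_j\cdots b_k)\triangleleft)(\Theta_{j+1})\Rightarrow C_j .$$
From the case $j=1$, the rule $\Diamond R$ and Lemma 3(a) give $\checkmark(\Theta_2)\Rightarrow\Diamond_\mu C_1$. Then $\Box R$ and $/L$ give $\Theta_1\Rightarrow s$.

For the converse we interpret formulae as sets of structures with leaves in $V\cup\{*\}$, closed under rewriting by (R1)–(R8). Put
$$\|A/B\|=\{\Gamma:\Gamma\circ\Delta\in\|A\|\text{ for all }\Delta\in\|B\|\},\qquad \|\Box_mA\|=\{\Gamma:m(\Gamma)\in\|A\|\},$$
and treat $\backslash$ symmetrically. Let $\|\Diamond_mA\|$ be the closure of $\{m(\Gamma):\Gamma\in\|A\|\}$ under rewriting. By induction on proofs, if a product-free sequent $\Gamma\Rightarrow C$ is provable, then replacing each leaf $A$ of $\Gamma$ by a member of $\|A\|$ gives a member of $\|C\|$.

Let $\|n_b\|=\{b\}$, and let $\|s\|$ consist of the structures with yield in $L$. Let $\|n\|$ consist of the structures with a yield $w\in V^+$ whose rightmost branch reads $\kappa(w)\triangleleft$ once the symbols $\sharp$ are deleted. These sets are closed under rewriting. It suffices to show that each word belongs to the interpretation of each of its types.

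If $C$ is a complement of $b$, every member of $\|C\|$ has some yield $w\in V^+$, and its rightmost branch reads $\kappa(bw)\triangleleft$ apart from $\sharp$. Hence $b\in\|n/C\|$. Now let $\Delta\in\|\Box_\checkmark\Diamond_\mu C\|$ have yield $w$. Then $\mu(\Delta')$ rewrites to $\checkmark(\Delta)$ for some $\Delta'\in\|C\|$ with the same yield. By Lemma 3(b), applied to the rightmost branch, a prefix of $\kappa(bw)\triangleleft$ lies in $\kappa(L)\triangleleft$. So $bw\in L$, and $b\in\|s/\Box_\checkmark\Diamond_\mu C\|$. The atomic types are immediate.

Finally, working from the inside out, replace each formula $C$ standing directly under a modal operator by
$$C^\circ=r_C/(C\backslash r_C),$$
where $r_C$ is a new atom. The resulting types are shallow. Since $C\Rightarrow C^\circ$ is provable and the modal operators are monotone, each old argument formula derives the new one. So all of $L$ is still generated.

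Extend the model by $\|r_C\|=\{\Gamma\circ *:\Gamma\in\|C\|\}$, which is closed under rewriting. Then $*\in\|C\backslash r_C\|$, whence $\|C^\circ\|=\|C\|$. So nothing outside $L$ is generated. □

## 1.4 Dissecting proofs

We turn to the converse, in which the lexicon is arbitrary. Its types may have any order and may use every connective of $R$.

**5 PROPOSITION** $\mathrm{Cap}(R)\subseteq\mathcal F$.

The proof occupies this section and the next. We begin with a form of interpolation. The method follows Jäger (2002), except that our interpolants carry an unbounded string of data letters.

View a structure $\Gamma$ as a binary tree with an extra edge above the root. Each edge $e$ carries a word $u_e\in M^*$ of brackets. A *dissection* of $\Gamma\Rightarrow C$ gives each edge a lower formula $A_e$, an upper formula $B_e$, and words $x_e,z_e\in D^*$, subject to these conditions:

- **(D1)** The sequent $z_eu_e(\Box_{x_e}A_e)\Rightarrow B_e$ is provable.
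- **(D2)** At a node with upper edge $e$, left edge $f$ and right edge $g$, the triple $(B_f,B_g,A_e)$ has one of the forms $(A/B,B,A)$, $(B,B\backslash A,A)$, $(A,B,A\bullet B)$. Also $z_f=\varepsilon$ and $z_g=x_e$.
- **(D3)** If $e$ ends in a leaf, then $A_e$ is that leaf and $x_e=\varepsilon$. If $e$ is the root edge, then $B_e=C$ and $z_e=\varepsilon$.

One may think of $x_e$ as the data entering the edge from below, and of $z_e$ as the data leaving at the top.

**6 LEMMA** *A sequent with a dissection is provable. Every provable sequent has a dissection in which all $A_e$ and $B_e$ are subformulae of that sequent.*

*Proof.* Consider a node as in (D2). Suppose that $u_f(\Gamma_1)\Rightarrow B_f$ and $z_gu_g(\Gamma_2)\Rightarrow B_g$ are provable. The form of the triple gives $u_f(\Gamma_1)\circ z_gu_g(\Gamma_2)\Rightarrow A_e$. Move $z_g=x_e$ to the top by (R8), apply $\Box R$, and cut against (D1) for $e$. This proves
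$$z_eu_e\big(u_f(\Gamma_1)\circ u_g(\Gamma_2)\big)\Rightarrow B_e.\tag{1.2}$$
Induction from the leaves now gives the first claim. Note also that (1.2) holds in any dissection with $\Gamma_1=\Box_{x_f}A_f$ and $\Gamma_2=\Box_{x_g}A_g$.

The second claim is proved by induction on a Cut-free proof. An axiom has a one-edge dissection.

A modal inference acts at the root or at a leaf. By (D3), the same inference can be applied to (D1) for that edge, and we update its upper or lower formula. A rule (R1)–(R7) acts inside one $u_e$, and is likewise applied to (D1).

For $/L$, $\backslash L$ and $\bullet R$, join the dissections of the premises at the new node. Give the new edge the principal formula as both its formulae, and give it empty words.

For $/R$, $\backslash R$ and $\bullet L$, a node disappears and its three edges merge. We use the instance of (1.2) just noted.

- For $/R$ it reads $u_f(\Box_{x_f}A_f)\circ A_g\Rightarrow B_e$. Keep $f$, with the new upper formula $B_e/A_g$.
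- For $\backslash R$ it reads $A_f\circ u_g(\Box_{x_g}A_g)\Rightarrow B_e$. Keep $g$, with upper formula $A_f\backslash B_e$ and with $z_g$ reset to $\varepsilon$.
- For $\bullet L$ it reads $z_eu_e(A_f\circ A_g)\Rightarrow B_e$. Keep $e$, with lower formula $A_f\bullet A_g$ and with $x_e$ reset to $\varepsilon$.

In each case the inference itself yields (D1).

Lastly, (R8) moves a letter $d$ from the front of $u_g$ to the end of $u_e$. Append $d$ to both $z_g$ and $x_e$. Condition (D1) is unchanged for $g$, and follows by $\Box L$ for $e$. □

It remains to understand the sequents in (D1). We reduce them to string rewriting with a bounded amount of outside interference.

A *script* is a finite sequence of instructions acting on words over $M\cup\{\sharp\}$. An instruction either *pushes* a specified word onto the left end, or *pops* a specified symbol, which must be the leftmost one. A *run from $x$ to $v$* starts with $x$, performs the instructions in order, interleaved with any rewriting steps, and ends with $v$. A script is *$c$-bounded* if it has at most $c$ instructions and pushes at most $c$ symbols from $D\cup T\cup\{\triangleright\}$ altogether.

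**7 LEMMA** *Let $c$ exceed the total number of connectives in $A$ and $B$. Suppose that $v(\Box_xA)\Rightarrow B$ is provable, with $x\in D^*$ and $v\in M^*$. Then some $c$-bounded script has a run from $x$ to $v$, and has the following property: whenever it has a run from $x'\in D^*$ to $v'\in M^*$, the sequent $v'(\Box_{x'}A)\Rightarrow B$ is provable.*

*Proof.* In a Cut-free proof, follow the antecedent formula upwards until the boxes of $x$ have been removed. This gives a branch $S_0,\dots,S_n$ ending in the given sequent, with $n=0$ if $x$ is empty. Each $S_j$ has a distinguished leaf $\Box_{x_j}A$, where $x_j$ is a prefix of $x$ and $x_0=\varepsilon$. The only logical inferences on the branch that act on this leaf are the applications of $\Box L$ for $x$.

Walk up the antecedent tree from the distinguished leaf, passing brackets and passing binary nodes reached from their right daughter. Stop at the top, or just before a node reached from its left daughter. The path traversed, read downwards, is the *channel*. The *frame* is what remains of the sequent when the brackets of the channel are deleted and the distinguished leaf is replaced by a hole. The frame determines the number of symbols $\sharp$ in the channel, and whether the channel reaches the top.

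Every inference on the branch is of one of five kinds.

1. A structural inference inside the channel rewrites it and preserves the frame.
2. An application of $\Box L$ to the distinguished leaf appends the next letter of $x$ to the channel and preserves the frame.
3. If the channel reaches the top, $\Diamond R$ pushes a mode, and $\bullet R$ with the branch in its right premise pushes $\sharp$. Under the same condition, $/L$ with the branch in the premise $\Delta\Rightarrow B$ pushes $\omega\sharp$. Here $\omega$ is the channel of the active leaf in the other premise.
4. If the channel reaches the top, $\Box R$ pops a mode and $\backslash R$ pops $\sharp$.
5. Every other inference affects the frame alone.

Let the script push the channel of $S_0$ and then perform the pushes and pops of kinds 3 and 4. Appending to each channel the part of $x$ not yet introduced gives a run from $x$ to $v$.

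There are at most $c$ instructions. No structural rule increases the number of brackets from $D\cup T\cup\{\triangleright\}$, and a logical inference adds at most one. The pushed brackets come from the subproof of $S_0$, from side premises, and from applications of $\Diamond R$ on the branch. These parts of the proof are disjoint, and together they contain fewer than $c$ logical inferences. So the script is $c$-bounded.

An inference of kind 3, 4 or 5 remains correct if we change the distinguished formula and replace the channel by another with the same number of symbols $\sharp$. The only proviso is that a symbol to be popped must stand first. The effect on the frame and the word pushed stay the same.

Now take a run from $x'$ to $v'$. Start from $S_0$ and introduce all of $x'$ by $\Box L$. Imitate the rewriting steps by structural inferences, and repeat the inferences of kinds 3–5 in their original order, with their original side premises. Only instructions change the number of symbols $\sharp$, so the channels always fit the frames. The result is a proof of $v'(\Box_{x'}A)\Rightarrow B$. □

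## 1.5 What a lexicon can observe

Let $\mathcal Y_c$ be the finite collection of languages
$$x_0\,Q_{w_1}\,x_1\cdots Q_{w_k}\,x_k\tag{1.3}$$
with $x_j\in D^*$, $w_j\in T^*$, and
$$0\leq k\leq c,\qquad |x_0\cdots x_k|\leq8c+2,\qquad |w_j|\leq4c+1.$$
For every $Y\in\mathcal Y_c$ we have $Y\setminus\{\varepsilon\}\in\mathcal F$. The next lemma is the central step. It says that the input consumed in a run can be exchanged freely within one of these languages.

**8 LEMMA** *Suppose that a $c$-bounded script has a run from $x$ to $zu$, where $x,z\in D^*$ and $u\in M^*$. Then there are $Y\in\mathcal Y_c$, $u'\in M^*$, and factorizations*
$$x=y\,t\,t',\qquad z=z't,\qquad y\in Y,\qquad |z'|\leq c,$$
*such that the script has a run from every $y'\in Y$ to $z'u'$. At least one of $t,u'$ is empty. If $u$ is empty, so are $t'$ and $u'$.*

*Proof.* Call the occurrences of letters in $x$ *input letters*, and follow them through the run. A *tail* is a word made of input letters and $\sharp$. Everything to the right of an input letter is always a tail. Indeed, instructions and (R8) preserve this property, and the left sides of (R1)–(R7) begin with a symbol that cannot occur in a tail. It follows that input letters are consumed from left to right, by pops, by (R6), or by (R1).

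An application of (R1) that consumes an input letter is a *load*. An application of (R3) is *clean* if it produces a word
$$\alpha\;\ell\triangleright q\,w\,\gamma,\qquad w\in T^*,\quad\gamma\text{ a tail},\tag{1.4}$$
in which the displayed wall is the new one.

*Step 1. Between two consecutive loads there is an instruction or a clean step.*

Suppose there is no instruction. After the first load the word ends in $pp'$ followed by a tail. Until (R3) is applied to this pair, the word has the form $\alpha pp'\beta\gamma$, with $\beta\in(T\cup N)^*$ and $\gamma$ a tail. No load is possible in such a word, since the symbol before $\gamma$ is neither $q$ nor a data letter.

So (R3) is applied to the pair, leaving a word that ends in $\ell\triangleright q\beta\gamma$. Suppose that $\beta$ contains a nonterminal. The symbol $q$ cannot pass a nonterminal, and (R5) always leaves one behind. Then $q$ never reaches the tail, and the second load cannot occur. Hence $\beta\in T^*$ and the step is clean.

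*Step 2. We may assume that no load follows a clean step whose wall survives to the end.*

If such a wall exists, take the first one built. While it stands, the parts on its two sides evolve independently, and instructions act on the left part. No $\sharp$ lies to its right, since it could never be popped. Omit all later rewriting on its right. We obtain a run of the same script from $x$ to a word of $M^*$ that still begins with $z$. This run has the required property, and we use it from now on. When $u$ is empty, no change is needed.

*Step 3. Episodes.*

Suppose that the wall of a clean step (1.4) is later erased by (R7). The steps strictly between its creation and its erasure form an *episode*. During the episode the part to the right of the wall is affected by rewriting alone, and at the end it begins with $\checkmark$. By Lemma 3(b), this part passes from $\triangleright qw\gamma$ to $\checkmark\gamma'$, where $\gamma'$ is a tail. The input letters consumed form a factor of $x$ belonging to $Q_w$.

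A clean step during an episode takes place to the right of that episode's wall. Its own wall must therefore be erased before the episode ends. Thus episodes are nested or disjoint. Each maximal episode uses (R6), which destroys a symbol $\triangleright$. At most $c$ such symbols are pushed, and no rule increases their number. So there are $k\leq c$ maximal episodes.

*Step 4. Little happens outside episodes.*

Consider the loads outside all episodes. At most $c+1$ of them are the last load or are separated from the next load by an instruction. Each of the others is followed by a clean step before the next load. By Step 2, the wall of this step is popped or erased. It is popped in at most $c$ cases. If it is erased, a maximal episode begins between the two loads, and this also happens in at most $c$ cases.

So at most $3c+1$ loads lie outside episodes. Allowing for pops and for (R6), the number of input letters consumed outside episodes is at most
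$$2(3c+1)+c+c=8c+2.$$

Let $w_j$ be the word $w$ in (1.4) at the start of the $j$-th maximal episode. Tape letters made by loads in earlier episodes have disappeared by then. Every letter of $w_j$ was therefore pushed, or made from pushed data letters, or made by a load outside episodes. Hence $|w_j|\leq c+(3c+1)$.

The consumed prefix of $x$ thus has the form $y=x_0y_1x_1\cdots y_kx_k$, where $y_j\in Q_{w_j}$ is consumed by the $j$-th maximal episode. Let $Y\in\mathcal Y_c$ be the corresponding language (1.3).

*Step 5. Exchanging the input.*

Write $x=yr$. The final word has no $\sharp$, so it is $\omega r$ for a word $\omega$ without input letters. Choose any $y'_j\in Q_{w_j}$, and let $y'=x_0y_1'x_1\cdots y'_kx_k$. Define a substitution $\varphi$ on occurrences as follows. It sends the first letter of each $y_j$ to $y'_j$. It erases the other letters of the $y_j$ and all letters of $r$, and it fixes everything else. We show that $\varphi$ turns our run into one from $y'$ to $\omega$.

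Outside episodes, no letter affected by $\varphi$ is consumed. A step (R8) moving such a letter becomes zero or more steps (R8), and all other steps are copied.

Within the $j$-th maximal episode, copy the steps to the left of the wall, which involve no input letters. On the right we must pass from $\triangleright qw_j\varphi(\gamma)$ to $\checkmark\varphi(\gamma')$. Let $\gamma^-$ be $\gamma$ with the letters of $y_j$ deleted. These are its first data letters, so (R8) rewrites $\varphi(\gamma)$ to $y_j'\varphi(\gamma^-)$. Lemma 3(a) then takes us to $\checkmark\varphi(\gamma^-)$. The steps (R8) of the episode that move the other letters of $\gamma$ rewrite $\gamma^-$ to $\gamma'$. Their images rewrite $\varphi(\gamma^-)$ to $\varphi(\gamma')$, as required.

Finally, $z$ is a prefix of $\omega r$. If $|z|\leq|\omega|$, write $\omega=zu'$ and put $z'=z$, $t=\varepsilon$, $t'=r$. Otherwise write $z=\omega t$ and $r=tt'$, and put $z'=\omega$, $u'=\varepsilon$. In both cases $z'$ consists of pushed data letters, so $|z'|\leq c$. If $u$ is empty, then $z=\omega r$, and so $t'$ and $u'$ are empty. □

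Let $E(A,B)$ be the set of pairs $(x,z)\in D^*\times D^*$ such that $zu(\Box_xA)\Rightarrow B$ is provable for some $u$. Here $u$ must be empty under the bare convention, and ranges over $M^*$ under the bracketed convention. Given $Y\in\bigcup_c\mathcal Y_c$ and $z'\in D^*$, the *basic relations* of the first and second kind are, respectively,
$$\{(yt,\;z't):y\in Y,\ t\in D^*\}\qquad\text{and}\qquad\{(y,z'):y\in Y\}.$$

**9 LEMMA** *For all $A,B$ there are finitely many basic relations contained in $E(A,B)$ with the following property. If $(x,z)\in E(A,B)$, then one of them contains $(x^-,z)$ for some prefix $x^-$ of $x$. Under the bare convention one can take $x^-=x$.*

*Proof.* Given $(x,z)\in E(A,B)$, apply Lemmas 7 and 8, and put $x^-=yt$.

If $u'$ is empty, take the relation of the first kind given by $Y$ and $z'$. Appending a fixed data word to every word of a run gives another run, so Lemma 7 places this relation inside $E(A,B)$.

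If $u'$ is not empty, then $t$ is empty and the convention is the bracketed one. Take the relation of the second kind, which again lies in $E(A,B)$ by Lemma 7.

Since $c$ depends only on $A$ and $B$, finitely many relations arise. □

*Proof of Proposition 5.* Fix $G=\langle V,I,R\rangle$. Let $\Phi$ consist of $s$ and all subformulae of the lexical types. For each pair of formulae in $\Phi$, fix basic relations as in Lemma 9.

By Lemma 6, $G$ generates a string just when some binary tree over a choice of its lexical types can be labeled so that (D2) and (D3) hold with $C=s$, all formulae are in $\Phi$, and $(x_e,z_e)\in E(A_e,B_e)$ at every edge.

We may equally require each $(x_e,z_e)$ to lie in one of the chosen basic relations. This is immediate under the bare convention. Under the bracketed convention, $E(A,B)$ is closed under replacing $z$ by a prefix. We can therefore work down from the root, shortening $x_e$ by Lemma 9 and shortening $z_g$ to match, where $g$ is the right edge below $e$.

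Divide such a labeled tree into *spines*. A spine $e_1,\dots,e_n$ starts at the root edge or at a left edge, and follows right edges down to a leaf. Its *output* is $\lambda_1\cdots\lambda_n$. For $j<n$, the symbol $\lambda_j\in\Phi$ is the upper formula of the left edge below $e_j$, and $\lambda_n\in V$ is the word at the leaf. The data words on a spine satisfy
$$z_{e_1}=\varepsilon,\qquad z_{e_{j+1}}=x_{e_j},\qquad x_{e_n}=\varepsilon,\tag{1.5}$$
and no data pass between spines.

Let $P_B$ be the set of outputs of all spines, considered on their own, that obey these local conditions and have $B_{e_1}=B$. Then $L(G)$ is generated by the grammar with nonterminals $\Phi$, start symbol $s$, and right-hand sides $P_B$ for $B$. By closure under nesting it suffices to prove that $P_B\in\mathcal F$.

Record the edge $e_j$ as a block
$$z'\,[\rho]\,\lambda_j\qquad\text{or}\qquad z'\,\bot\,[\rho]\,\lambda_j,$$
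according as its basic relation $\rho$, given by $Y_\rho$ and $z'$, is of the first or second kind. The single symbol $[\rho]$ names $\rho$ together with $A_{e_j}$ and $B_{e_j}$. We take the alphabets involved to be disjoint. The conditions on formulae and on the final word concern only single or adjacent blocks, so they define a regular set of records.

Read a record as a program for a stack of data letters. A letter $d$ pops $d$, the symbol $\bot$ tests for emptiness, and $\lambda\in\Phi\cup V$ does nothing. The symbol $[\rho]$ pushes any member of $Y_\rho$, with its first letter on top. A block can turn the stack $z$ into $x$ exactly when $(x,z)\in\rho$. So (1.5) can be satisfied exactly when the record can lead from the empty stack to the empty stack.

The language $W$ of all nonempty programs with this property is generated from $X_0$ by
$$
\begin{aligned}
X_0&\to X_0X_0\mid\bot\mid X,\\
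X&\to XX\mid\lambda\mid[\rho]\,X^?d_1\,X^?d_2\cdots X^?d_k\qquad(d_1\cdots d_k\in Y_\rho,\ k\geq0),
\end{aligned}
$$
where $X^?$ is an optional $X$. This is the usual decomposition of a stack computation, matching each push with the pops of its letters.

The sets of right-hand sides are obtained from finite languages and the languages $Y_\rho\setminus\{\varepsilon\}$ by substitution, concatenation and union. They are in $\mathcal F$, and hence so is $W$. Intersect $W$ with the regular set of records, and erase everything but the $\lambda_j$. Blocks have bounded length, so this erasing is limited. The result is $P_B$, which is therefore in $\mathcal F$. □

## 1.6 The candidates for a Universal Type Logic

Propositions 1, 4 and 5 combine to give the characterization.

**10 THEOREM** *Let $\mathcal F$ be a super-AFL.*

*(a) $\mathcal F=\mathrm{Cap}(R)$ for some type logic $R$ if and only if $\mathcal F$ is effective.*

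*(b) $\mathcal F=\mathrm{Cap}(R)$ for some non-expanding type logic $R$ if and only if $\mathcal F$ is effectively context-sensitive.*

*In both cases $R$ can be computed from a program listing the grammars. It can be chosen with one family of slashes and with modally licensed rules that preserve the binary tree. Its capacity is then $\mathcal F$ under either convention, with or without the product, and with or without the restriction to shallow formulae.*

With the last restriction, the logics constructed for (b) are decidable members of Fulop's class $\mathcal L_1$. A list of languages that lacks the closure properties is covered as tightly as those properties allow.

**11 COROLLARY** *From a program listing grammars for ε-free languages, one can compute a logic of the above form whose capacity is the least super-AFL containing those languages. If the grammars are noncontracting, the logic is non-expanding.*

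*Proof.* The trio operations and nesting can be performed effectively on type-0 grammars and on linear bounded automata. For nesting, the machine repeatedly replaces a factor belonging to some $P_X$ by $X$, which never lengthens the string. Listing all finite combinations of these operations, applied to the given languages and the ε-free regular ones, lists the least super-AFL. Now apply Theorem 10. □

By Proposition 1, this applies to the capacity of any type logic. Thus, up to super-AFL closure, rules of associativity and permutation add no generating capacity to rules that leave the tree alone.

**12 COROLLARY** *For each of the following classes, there is a decidable, non-expanding logic in $\mathcal L_1$ whose capacity consists exactly of the ε-free members of the class:*

1. *the tree-adjoining languages;*
2. *the multiple context-free languages of dimension at most $m$, for each fixed $m\geq1$;*
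3. *all multiple context-free languages;*
4. *the indexed languages;*
5. *the context-sensitive languages.*

*Proof.* The last case follows from the preceding proof. The other classes are closed under the trio operations (Vijay-Shanker, 1987; Seki et al., 1991; Aho, 1968). Tree-adjoining grammars are effectively equivalent to linear indexed grammars (Vijay-Shanker and Weir, 1994). Indexed and multiple context-free grammars can be effectively converted to context-sensitive ones, up to the empty string (Aho, 1968; Seki et al., 1991).

For nesting, take disjoint grammars for the languages $P_X$, and treat each occurrence of $X$ as a call to the start symbol for $P_X$. In a linear indexed grammar the call has an empty stack. In an indexed grammar it receives a new bottom index that is never removed. In a multiple context-free grammar it is an extra argument of dimension one. Theorem 10(b) now applies. □

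Jäger (2002) studies structural rules under which context-freeness is preserved. Our last result shows that no effective criterion can identify all such sets of rules.

**13 COROLLARY** *The set of non-expanding type logics that generate only context-free languages is $\Pi^0_3$-complete. Hardness already holds for logics in $\mathcal L_1$ whose rules preserve the binary tree.*

*Proof.* The property says that for every lexicon there is a context-free grammar that agrees with it on every string. Agreement on a given string is decidable by Proposition 1, so the property is $\Pi^0_3$.

Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete (Soare, 1987). Hence every $\Pi^0_3$ predicate of $n$ can be written as "$U_{n,i}$ is finite for all $i$," with the sets $U_{n,i}$ uniformly enumerable. Put
$$L_{n,i}=\{0^{2^k}:\text{a new element enters }U_{n,i}\text{ at step }k\}.$$
These languages are uniformly context-sensitive. Let $R_n$ be the logic that Corollary 11 gives for the list $L_{n,0},L_{n,1},\dots$.

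If all $U_{n,i}$ are finite, then $\mathrm{Cap}(R_n)$ is the least super-AFL, which is the class of ε-free context-free languages. Otherwise some $L_{n,i}$ is infinite. It is then not context-free, by the pumping lemma, and it belongs to $\mathrm{Cap}(R_n)$. □

The hypothesis that some permitted logic is universal, with all variation in the lexicon, is therefore compatible with every effectively context-sensitive super-AFL as the exact class of possible string languages. It does not by itself favor tree-adjoining grammars over indexed grammars, for instance, and it does not force overgeneration on a theorist who prefers either. The lexicons of Proposition 4 assign uniformly right-branching trees, however, and they are not offered as linguistic analyses. Which classes of *term-labeled tree* languages belong to a single logic remains open.
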